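\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{The Asymptotically Exact Uniqueness Threshold\\ for Discounted Markov Games with Exploring Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents of a discounted Markov game play Boltzmann strategies, their Q-functions solve a set of coupled Bellman equations. Etesami and Straehle proved that the solution is unique if the rewards are bounded by $(1-\gamma)^2/(2\gamma\beta M)$, where $M$ is the number of agents, $\gamma$ the discount factor and $\beta$ the inverse temperature. We show that the largest bound with this property is
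\[
(1+o(1))\,\sqrt{\frac{\pi}{2M}}\;\frac{1-\gamma}{\gamma\beta}\qquad\text{as }M\to\infty,
\]
uniformly in $\gamma\in(0,1)$ and with no restriction on the numbers of states and actions. For every $M$, we prove uniqueness below $(1-\gamma)/(\gamma\beta(\sqrt M+1))$, which is within a factor of three of optimal. In both ranges a value iteration converges geometrically. The asymptotic threshold is the same for the maximum causal entropy model. Contraction of the original Bellman operator in the sup-norm cannot give these results, because it forces the factor $(1-\gamma)^2$.
\end{abstract}

\section{Introduction}

A model of interacting agents is most useful for prediction when it has a single equilibrium. Drivers and pedestrians, for instance, cannot agree in advance on which equilibrium to play. Exploration helps with this difficulty. If each agent only favors its better actions, as in the quantal response equilibrium (QRE) \cite{mp}, then enough randomness leaves exactly one equilibrium. Too much randomness, however, makes the agents ignore their goals. It is therefore important to know how much is needed.

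Etesami and Straehle \cite{es} studied this question for general-sum Markov games with Boltzmann strategies. Suppose that the rewards are bounded by $r$, and define the \emph{coupling} of the game as
\begin{equation}\label{eq:b}
b:=\frac{\gamma\beta r}{1-\gamma}.
\end{equation}
Their Theorem 1 states that the Bellman operator is a contraction, so that the equilibrium is unique, when $b\le(1-\gamma)/(2M)$.

As an example of what can go wrong, consider $M$ pedestrians who choose, once and for all, whether to keep left or right. From then on, each is rewarded for agreeing with the majority of the others. When $b$ exceeds roughly $\sqrt{\pi/(2M)}$, both conventions sustain themselves. This game has only one round of decisions. In a general game the agents react to each other during about $1/(1-\gamma)$ rounds, and each round can amplify a change in expectations about the later ones. One may thus expect uniqueness to fail much earlier when $\gamma$ is close to one. We prove that, for many agents, repeated interaction does not even change the leading constant.

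\paragraph{Contributions:}
We keep the model of \cite{es} and assume nothing about the game beyond a bound on its rewards.
\begin{itemize}
\item We show that the uniqueness threshold for $b$ is $(1+o(1))\sqrt{\pi/(2M)}$, uniformly in the discount factor.
\item We prove uniqueness for every $M$ when $b<1/(\sqrt M+1)$. For four agents and $\gamma=0.99$, this admits rewards about $266$ times larger than those admitted in \cite{es}.
\item We give an algorithm that converges geometrically in both ranges, and we show that allowing history-dependent strategies creates no further solution.
\item We obtain the same asymptotic threshold for maximum causal entropy, that is, for entropy-regularized Markov games.
\end{itemize}

\section{Related Works}

The closest work is \cite{es}. We know of no later improvement of its condition for general discounted games with Boltzmann strategies. Some condition is needed even for one agent, since the Boltzmann operator can have several fixed points \cite{al}.

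For static games, the work in \cite{melo} gives conditions for a unique QRE. The authors of \cite{sun} prove that natural policy gradient converges to a QRE when the temperature exceeds twice the total number of actions, and they leave Markov games for future work. A sharp spectral condition for logit fixed points is proved in \cite{wang}. However, it requires payoffs that are affine in the strategy profile, which Q-functions in general are not.

For dynamic games, uniqueness is usually derived from additional structure. Examples are zero-sum games \cite{cen}, games with independent dynamics and affinely coupled rewards \cite{chen}, and mean-field games at high temperature \cite{cui,akbas}. The work in \cite{zm} treats two risk-averse players and proves a sup-norm contraction under an upper bound on the discount factor. Like that work, and following Shapley \cite{shapley}, our algorithm solves a stage game at every state. Unlike that work, our analysis does not ask a single step to contract in the sup-norm.

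Several of our ideas have precedents in other problems. We use the fact that the conditional variances of a bounded value function have a bounded sum along a trajectory. This fact underlies sharp sample complexity bounds for MDPs \cite{azar} and the theory of quadratic backward SDEs with small data \cite{tev}. Measuring a perturbation against a concave function of the solution is familiar from uniqueness proofs for harmonic maps \cite{jk,kendall}. Our Lemma \ref{lem:gauss} is modeled on the reverse Bobkov inequality of Barthe and Maurey \cite{bm}, with a parabola in place of the Gaussian isoperimetric profile. Finally, the pedestrian example combines the standard bifurcation of logit coordination models \cite{bd} with the extremal influence of the majority function \cite{od}. The new part of this work is the matching uniqueness result for the infinite horizon.

\section{Preliminaries}

\paragraph{Markov Game:}
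There are $M\ge2$ agents, a finite state space $\X$, finite action sets $\A_i$, a transition kernel $P(x'|x,\vec a)$ and a discount factor $\gamma\in(0,1)$. Agent $i\in[M]$ receives the reward $R_i(x,a_i)$, where $|R_i|\le r$ and $r>0$. We write $H:=r/(1-\gamma)$ and $\rho_i:=R_i/r$, so that $b=\gamma\beta H$. In \cite{es}, $\X$ is a product of individual state spaces and the action sets coincide. Our counterexample has this form, so all results below apply to that class as well.

\paragraph{Notation:}
The largest absolute entry of an array is $\|\cdot\|_\infty$. Policies always carry a subscript, and $\pi$ without one is the usual constant. For independent uniform signs $s_k\in\{-1,1\}$, let
\[
m_M:=\E\Big|\sum_{k=1}^{M-1}s_k\Big|,\qquad
\mu_M:=\min\Big\{\sqrt{M-1},\ \sqrt{2(M-1)/\pi}+2\Big\}.
\]
Both quantities equal $\sqrt{2M/\pi}+O(1)$; for $m_M$ this follows from Lemma \ref{lem:clt}.

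\section{Uniqueness with Exploration Strategies}

\subsection{Infinite-time Horizon}

For an inverse temperature $\beta>0$, the model of \cite{es} consists of the equations
\begin{align}
\pi_i(a_i|x)&\propto\exp\big(\beta Q_i(x,a_i)\big),\label{eq:pi}\\
V_i(x)&=\textstyle\sum_{a_i}\pi_i(a_i|x)Q_i(x,a_i),\label{eq:V}\\
Q_i(x,a_i)&=R_i(x,a_i)+\gamma\,\E_{\pi_{-i}}\big[V_i(x')\,\big|\,x,a_i\big].\label{eq:Q}
\end{align}
In \eqref{eq:Q}, the other agents draw their actions independently and $x'\sim P(\cdot|x,\vec a)$. We abbreviate the system as $Q=\cT Q$. The operator $\cT$ preserves the ball $\|Q\|_\infty\le H$, and every solution lies in this ball because it satisfies $\|Q\|_\infty\le r+\gamma\|Q\|_\infty$.

Let $b^*(M,\gamma)$ be the largest number such that \eqref{eq:pi}--\eqref{eq:Q} has exactly one solution in every game with $M$ agents, discount factor $\gamma$ and coupling $b<b^*(M,\gamma)$. The following is our main result. All proofs are in the Supplementary Materials.

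\begin{theorem}\label{thm:main}
For every $M\ge2$ and $\gamma\in(0,1)$,
\[
\max\bigg\{\frac1{\sqrt M+1},\ \big(1-7M^{-1/8}\big)\sqrt{\frac{\pi}{2M}}\bigg\}\ \le\ b^*(M,\gamma)\ \le\ \frac1{m_M}\ \le\ \frac{3}{\sqrt M+1}.
\]
In particular, $\sqrt M\,b^*(M,\gamma)\to\sqrt{\pi/2}$ as $M\to\infty$, uniformly in $\gamma$.
\end{theorem}

One may first ask whether sharper estimates of $\cT$ would suffice. They improve the dependence on $M$, but they cannot remove the extra factor $1-\gamma$.

\begin{proposition}\label{prop:T}
On the ball $\|Q\|_\infty\le H$, the sup-norm Lipschitz constant of $\cT$ is at most $\gamma+b(\mu_M+1)$. For all $M,\gamma,b$, there is a game in which it is at least $\gamma+b\,m_M$.
\end{proposition}

We therefore use another operator and study its iterates. Let $\V$ be the set of normalized value functions $v:\X\to[-1,1]^M$. Given $v\in\V$ and a state $x$, the \emph{stage equation} for the unknown functions $y_i:\A_i\to\mathbb R$ is
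\begin{equation}\label{eq:stage}
y_i(a_i)=\E_{\pi^y_{-i}}\big[v_i(x')\,\big|\,x,a_i\big],\qquad\text{where }\ \pi^y_j(a_j)\propto\exp\big(\beta R_j(x,a_j)+b\,y_j(a_j)\big).
\end{equation}
If $b\mu_M<1$, it has a unique solution (Lemma \ref{lem:stage}). We then define $\cS:\V\to\V$ by
\begin{equation}\label{eq:S}
(\cS v)_i(x):=\sum_{a_i}\pi^y_i(a_i)\big[(1-\gamma)\rho_i(x,a_i)+\gamma y_i(a_i)\big].
\end{equation}
The substitution $V=Hv$, $Q_i(x,\cdot)=R_i(x,\cdot)+\gamma Hy_i$ is a bijection between the fixed points of $\cS$ and the solutions of \eqref{eq:pi}--\eqref{eq:Q}. We call the game \emph{$(C,\theta)$-stable}, where $C\ge1$ and $0<\theta<1$, if $b\mu_M<1$ and
\begin{equation}\label{eq:stable}
\|\cS^nv-\cS^n\tilde v\|_\infty\le C\theta^n\|v-\tilde v\|_\infty\qquad\text{for all }v,\tilde v\in\V,\ n\ge0.
\end{equation}
In a stable game some power of $\cS$ is a contraction, so $\cS$ has exactly one fixed point $v^*$. The next two results give the lower bounds in Theorem \ref{thm:main}.

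\begin{theorem}\label{thm:all}
If $b(\sqrt M+1)<1$, then the game is $(C,\theta)$-stable with
\[
C=\sqrt{M/(1-b^2M)},\qquad\theta=\gamma+(1-\gamma)\,b(\sqrt M+1).
\]
\end{theorem}

\begin{theorem}\label{thm:large}
Let $0<\epsilon<1/3$ and $M\ge625\,\epsilon^{-8}$. If $b\le(1-3\epsilon)\sqrt{\pi/(2M)}$, then the game is $(C,\theta)$-stable with
\[
C=5/\epsilon^2,\qquad\theta=\big(1+\epsilon^2(1-\gamma)/10\big)^{-1}.
\]
\end{theorem}

Both proofs follow a value function together with an infinitesimal perturbation of it. A change of policies affects the values at a state only to the extent that the next values vary. When they do vary, any strictly concave function of the values gains from averaging. We show that this gain pays for the growth of the perturbation, so that no loss accumulates over the rounds. The concave function is a hemisphere in Theorem \ref{thm:all} and a paraboloid in Theorem \ref{thm:large}.

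Algorithm \ref{alg} iterates $\cS$ and solves the stage equations approximately.

\begin{algorithm}[ht]
\caption{Stage-wise value iteration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the game and integers $n,K$. \textbf{Initialize:} $v^0=0$
\FOR{$s=0,\dots,n-1$ and $x\in\X$}
\STATE $y\leftarrow0$
\STATE repeat $K$ times: replace $y$ by the right-hand side of \eqref{eq:stage} with $v=v^s$
\STATE $v^{s+1}(x)\leftarrow$ the right-hand side of \eqref{eq:S}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor}
Suppose that the game is $(C,\theta)$-stable.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} satisfies $\|v^n-v^*\|_\infty\le C\theta^n+2C(b\mu_M)^K/(1-\theta)$.
\item[(b)] Let $Q_i$, $V_i$ and $\pi_i$ depend on the whole history of states and joint actions. Under the assumptions of Theorem \ref{thm:all} or \ref{thm:large}, the stationary solution is still the only bounded solution of \eqref{eq:pi}--\eqref{eq:Q}.
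\end{enumerate}
\end{corollary}

\begin{remark}
Rewards $R_i(x,\vec a)$ that depend on the joint action, and are averaged over $\pi_{-i}$ in \eqref{eq:Q}, are also covered. Add the previous state and joint action $(x^-,\vec a^{\,-})$ to the state, and pay $R_i(x^-,\vec a^{\,-})/\gamma$. Each solution $Q_i$ of the original game gives the solution $R_i(x^-,\vec a^{\,-})/\gamma+Q_i(x,a_i)$ of the new game. Hence uniqueness holds when $\beta r/(1-\gamma)<b^*(M,\gamma)$.
\end{remark}

\subsection{Finite-time Horizon}

The undiscounted problem with horizon $T$ is easier, because backward induction determines the values one time step after another. Suppose that the running and final rewards are bounded by $r$. Every continuation value is then bounded by $Tr$, so every step is an instance of \eqref{eq:stage} with $b=\beta Tr$. By Lemma \ref{lem:stage}, the solution is unique if $\beta Tr\mu_M<1$. The corresponding condition in \cite[Theorem 2]{es} is $2\beta(T+1)r(M-1)\le1$.

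\section{Maximum Causal Entropy}

The maximum causal entropy model \cite{ziebart,es} replaces \eqref{eq:V} by
\begin{equation}\label{eq:soft}
V_i(x)=\frac1\beta\log\sum_{a_i}\exp\big(\beta Q_i(x,a_i)\big).
\end{equation}
Its solutions are the stationary Markov perfect equilibria of the entropy-regularized game. Define $b^*_{\rm soft}(M,\gamma)$ like $b^*(M,\gamma)$, with \eqref{eq:soft} in place of \eqref{eq:V}.

\begin{theorem}\label{thm:soft}
For every $M\ge2$ and $\gamma\in(0,1)$,
\[
\big(1-7M^{-1/8}\big)\sqrt{\frac{\pi}{2M}}\ \le\ b^*_{\rm soft}(M,\gamma)\ \le\ \frac1{m_M}.
\]
\end{theorem}

\section{Discussion}

We determined the uniqueness threshold of discounted Markov games with exploring agents, including its leading constant as the number of agents grows. For fixed $M$, we determined it only up to a factor of three. The error term $M^{-1/8}$ has not been optimized, and Theorem \ref{thm:large} improves on Theorem \ref{thm:all} only for extremely large $M$. Thus Theorem \ref{thm:all} is the one to use in applications. It remains open whether $b^*(M,\gamma)$ depends on $\gamma$ at all. Our convergence results concern Algorithm \ref{alg}, and we make no claim about the plain iteration of $\cT$ beyond Proposition \ref{prop:T}.

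\appendix
\section*{Supplementary Materials}
\setcounter{section}{1}

We first state four lemmas and then prove the results of the paper. Throughout, $c:=b\sqrt M$. On $\mathbb R^M$ we use the \emph{normalized} inner product $\langle u,d\rangle:=\frac1M\sum_ju_jd_j$ and its norm $\|\cdot\|$. For a random vector $Z$, we write $\|Z\|_2:=(\E\|Z\|^2)^{1/2}$.

\begin{lemma}\label{lem:clt}
Let $g$ be a finite sum of independent centered random variables $X_k$ with $|X_k|\le\tau$, and let $s^2=\Var g$. On an extension of the probability space, there is a standard normal $G$ with $\E|g-sG|\le\tau$.
\end{lemma}
\begin{proof}
We may assume $s>0$. By \cite[Theorem 1.1]{gold}, the $L^1$ distance between the distribution function of $g/s$ and the standard normal one is at most $s^{-3}\sum_k\E|X_k|^3\le\tau/s$. The quantile coupling attains this distance.
\end{proof}

\begin{lemma}\label{lem:stage}
If $\eta_1,\dots,\eta_{M-1}$ are independent and take values in $[-1,1]$, then
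\begin{equation}\label{eq:mu}
\E\Big|\sum_k(\eta_k-\E\eta_k)\Big|\le\mu_M.
\end{equation}
The right-hand side of \eqref{eq:stage} is $b\mu_M$-Lipschitz in $y$ for the sup-norm. If $b\mu_M<1$, then \eqref{eq:stage} has a unique solution. This solution has entries in $[-1,1]$, is continuously differentiable in $v\in\V$, and its derivative $\dot y$ in a direction $\dot v$ satisfies $\|\dot y\|_\infty\le\|\dot v\|_\infty/(1-b\mu_M)$.
\end{lemma}
\begin{proof}
The sum in \eqref{eq:mu} has variance at most $M-1$. The Cauchy--Schwarz inequality and Lemma \ref{lem:clt} with $\tau=2$ give the two bounds in the definition of $\mu_M$.

The derivative of $\log\pi_k^y(a_k)$ in a direction $\dot y$ is $b(\dot y_k(a_k)-\E\dot y_k)$. Hence the derivative of the right-hand side of \eqref{eq:stage} is
\[
b\,\E\Big[v_i(x')\sum_{k\ne i}\big(\dot y_k(a_k)-\E\dot y_k\big)\,\Big|\,a_i\Big].
\]
By \eqref{eq:mu}, its absolute value is at most $b\mu_M\|\dot y\|_\infty$. The right-hand side of \eqref{eq:stage} is also smooth in $(v,y)$, is $1$-Lipschitz in $v$, and takes values in $[-1,1]$. The remaining claims follow from the Banach fixed point theorem and the implicit function theorem.
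\end{proof}

The next lemma is what produces the constant $\sqrt{\pi/2}$ over an infinite horizon.

\begin{lemma}\label{lem:gauss}
Let $f\in[-1,1]$ and a standard normal $G$ be defined on the same probability space. Then
\[
(1-\Var f)^2+\frac\pi2\,\big(\E[fG]\big)^2\le1.
\]
Equivalently, $|\E[fG]|\le\sqrt{2/\pi}\,\varphi(\Var f)$, where $\varphi(t):=\sqrt{2t-t^2}$.
\end{lemma}
\begin{proof}
Let $\psi(s):=\max_{|u|\le1}(su+1-u^2)$. It equals $1+s^2/4$ for $|s|\le2$ and $|s|$ otherwise. Let $G'$ be centered normal with variance $\pi/2$ and independent of $G$. We claim that
\[
\Delta(s):=\E|s+G'|-\psi(s)\ge0\qquad\text{for all }s.
\]
The function $\Delta$ is even, and for $s\ge2$ the claim is Jensen's inequality. On $[0,2]$ we have $\Delta(0)=\Delta'(0)=0$ and $\Delta''(s)=\frac2\pi e^{-s^2/\pi}-\frac12$, which changes sign once, from positive to negative, at some $s_0$. Thus $\Delta\ge0$ on $[0,s_0]$. On $[s_0,2]$ it is concave and nonnegative at both endpoints. This proves the claim.

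Let $F$ be the odd part of the function $s\mapsto\E[f|G=s]$. Then $|F|\le1$ and $\E[F(G)G]=\E[fG]$. Also $\E F(G)^2\le\Var f$, since odd and even functions of $G$ are orthogonal. Put $A:=1-\Var f\ge0$ and $B:=\E[fG]$. For every real $t$,
\[
A+tB\le\E\big[tGF(G)+1-F(G)^2\big]\le\E\psi(tG)\le\E|tG+G'|=\sqrt{1+2t^2/\pi}.
\]
Take $t=\pi B/(2A)$ if $A>0$, and let $t\to\pm\infty$ if $A=0$. In both cases $A^2+\frac\pi2B^2\le1$.
\end{proof}

\paragraph{One step of the linearized iteration:}
Assume $b\mu_M<1$. Fix $v\in\V$, a direction $\dot v:\X\to\mathbb R^M$ and a state $x$. A dot denotes the derivative in the direction $\dot v$; in particular, $\dot\cS(x)$ is the derivative of $(\cS v)(x)$. Let $y$ solve \eqref{eq:stage}. Draw $a_j\sim\pi_j^y$ independently, and then draw $x'\sim P(\cdot|x,\vec a)$. We regard $y_j$, $\dot y_j$ and $\rho_j=\rho_j(x,a_j)$ as random variables that depend only on $a_j$. Define
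\begin{gather*}
f:=v(x'),\qquad\delta:=\dot v(x'),\qquad\xi_j:=\dot y_j-\E\dot y_j,\qquad g_j:=b\sum_{k\ne j}\xi_k,\\
e_j:=\E[\delta_j|a_j],\qquad p_j:=\E[f_jg_j|a_j],\qquad\ell_j:=b\Cov(y_j,\xi_j).
\end{gather*}
Equation \eqref{eq:stage} reads $y_j=\E[f_j|a_j]$, and differentiating it gives
\begin{equation}\label{eq:ydot}
\dot y_j=e_j+p_j.
\end{equation}
Equation \eqref{eq:S} and its derivative read
\begin{equation}\label{eq:split}
\big((\cS v)(x),\ \dot\cS(x)\big)=\gamma\,(u,d)+(1-\gamma)\,(u',d'),
\end{equation}
where $u,u'\in[-1,1]^M$ and $d,d'\in\mathbb R^M$ are given by
\[
u_j:=\E f_j,\qquad d_j:=\E\dot y_j+\ell_j,\qquad u'_j:=\E\rho_j,\qquad d'_j:=b\Cov(\rho_j,\xi_j).
\]
Finally, let $\sigma_j$ and $z_j$ be the standard deviations of $\xi_j$ and $f_j$, and put
\[
\sigma^2:=\frac1M\sum_j\sigma_j^2,\qquad z^2:=\frac1M\sum_jz_j^2\le1.
\]

\begin{lemma}\label{lem:step}
We have $|\ell_j|\le b\sigma_j$, $|d_j'|\le b\sigma_j$ and $\|e\|_2\le\|\delta\|_2$. Moreover,
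\begin{align}
\max\{\|p\|_2,\ \|p+\ell\|_2\}&\le c\sigma z,\label{eq:p}\\
\sqrt{\|d\|^2+\sigma^2}&\le\|e\|_2+\|p+\ell\|_2,\label{eq:key}\\
|d_j|&\le\E|\delta_j|+c\sigma z_j.\label{eq:coord}
\end{align}
\end{lemma}
\begin{proof}
The first three bounds follow from $|y_j|,|\rho_j|\le1$ and Jensen's inequality. The variable $g_j$ is centered, is independent of $a_j$, and has variance $c^2\sigma^2-b^2\sigma_j^2$. Hence $p_j=\Cov(f_j,g_j|a_j)$, and
\[
(\E p_j^2)^{1/2}+|\ell_j|\le\sqrt{c^2\sigma^2-b^2\sigma_j^2}\,\sqrt{\E\Var(f_j|a_j)}+b\sigma_j\sqrt{\Var y_j}\le c\sigma z_j.
\]
The last step uses the Cauchy--Schwarz inequality in $\mathbb R^2$ and the identity $\E\Var(f_j|a_j)+\Var y_j=z_j^2$. This proves \eqref{eq:p}. By \eqref{eq:ydot},
\[
d+\xi=e+p+\ell.
\]
Since $d$ is deterministic and $\xi$ is centered, taking norms gives \eqref{eq:key}. Taking the expectation of the $j$th coordinate gives \eqref{eq:coord}.
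\end{proof}

Since $\V$ is convex, \eqref{eq:stable} follows once the derivative of $\cS^n$ has sup-norm operator norm at most $C\theta^n$ at every point of $\V$. This is what we prove in the next two subsections.

\subsection{Proof of Theorem \ref{thm:all}}

The assumption says that $b+c<1$. In particular, $b\mu_M\le c<1$. On $[-1,1]^M$ define the concave function
\[
w(u):=\sqrt{1-c^2\|u\|^2}.
\]
Its values lie between $w_0:=\sqrt{1-c^2}$ and $1$. Suppose that $\|\dot v(x')\|\le w(v(x'))$ at every state $x'$. We show that $\|\dot\cS(x)\|\le\theta\,w((\cS v)(x))$ at every state $x$.

Since $\E\|f\|^2=\|u\|^2+z^2$,
\[
\|\delta\|_2^2\le\E w(f)^2=w(u)^2-c^2z^2\le w(u)^2(1-c^2z^2).
\]
The Cauchy--Schwarz inequality in $\mathbb R^2$ and Lemma \ref{lem:step} now give
\[
\|d\|\sqrt{1-c^2z^2}+c\sigma z\ \le\ \sqrt{\|d\|^2+\sigma^2}\ \le\ w(u)\sqrt{1-c^2z^2}+c\sigma z.
\]
Therefore $\|d\|\le w(u)$. The second inequality also gives $\sigma(1-cz)\le\sqrt{1-c^2z^2}$, so
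\[
\sigma\le\sqrt{\frac{1+c}{1-c}}=\frac{w_0}{1-c},\qquad\|d'\|\le b\sigma\le\frac{b\,w_0}{1-c}.
\]
Put $W:=w((\cS v)(x))$. By \eqref{eq:split} and concavity, $W\ge\gamma w(u)+(1-\gamma)w_0$. Hence
\[
\|\dot\cS(x)\|\le\gamma w(u)+(1-\gamma)\frac{b\,w_0}{1-c}\le W-(1-\gamma)(1-c-b)\frac{w_0}{1-c}\le\theta W,
\]
where the last step uses $w_0/(1-c)\ge1\ge W$.

Every direction with $\|\dot v\|_\infty\le w_0$ satisfies our supposition. By the chain rule and linearity, the derivative of $\cS^n$ in such a direction has norm $\|\cdot\|$ at most $\theta^n$ at every state. Its sup-norm is then at most $\sqrt M\theta^n$. \qed

\subsection{Proof of Theorem \ref{thm:large}}

The assumptions give
\begin{equation}\label{eq:small}
c^2\le\frac\pi2,\qquad\sqrt M\ge\frac{25}{\epsilon^4},\qquad b\le\frac{\epsilon^3}{50},\qquad b\mu_M\le1-3\epsilon+2b\le1-2\epsilon.
\end{equation}
Besides $u\in[-1,1]^M$, the only property of $u$ that we use is
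\begin{equation}\label{eq:gain}
\E f_j^2-u_j^2\ge(1-2b)z_j^2\qquad\text{for all }j.
\end{equation}
Here the left-hand side equals $z_j^2$. The slack will be needed for Theorem \ref{thm:soft}.

Let $L:=5/\epsilon$. On $[-1,1]^M\times\mathbb R^M$ define
\begin{gather*}
h(u):=1-(1-\epsilon)\|u\|^2\in[\epsilon,1],\qquad
\Lambda_j(u,d):=|d_j|+\|d\|^2+u_j^2+\frac4\epsilon\|u\|^2,\\
\cC:=\big\{(u,d):\ \|d\|\le h(u)\text{ and }\Lambda_j(u,d)\le L\text{ for all }j\big\}.
\end{gather*}
The constraints on $\Lambda_j$ prevent the perturbation from concentrating on a few agents, which will allow a normal approximation. The set $\cC$ is convex. Since $\epsilon+\epsilon^2+1\le1/\epsilon$, for every $u\in[-1,1]^M$ we have
\begin{equation}\label{eq:sandwich}
\|d\|_\infty\le\epsilon\quad\Longrightarrow\quad(u,d)\in\cC\quad\Longrightarrow\quad\|d\|_\infty\le L.
\end{equation}

Suppose that $(v(x'),\dot v(x'))\in\cC$ at every state $x'$, and fix $x$. Steps 1--4 show that the pair $(u,d)$ in \eqref{eq:split} lies in $\cC$. Put $\tau:=2b\|\dot y\|_\infty$. Then $|b\xi_j|$, $|\ell_j|$ and $|d'_j|$ are all at most $\tau$. By Lemma \ref{lem:stage} and \eqref{eq:small},
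\begin{equation}\label{eq:tau}
\tau\le bL/\epsilon\le\epsilon/10.
\end{equation}

\paragraph{Step 1: the effect of the changed policies.}
We claim that
\begin{equation}\label{eq:step1}
\|p+\ell\|_2\le(1-3\epsilon)\,\sigma\varphi(z^2)+5\tau z^2.
\end{equation}
If $z^2\le2/5$, then $2-z^2\ge\pi/2$. So $cz\le(1-3\epsilon)\varphi(z^2)$, and \eqref{eq:p} gives the claim.

Let $z^2>2/5$. Conditionally on $a_j$, the variable $g_j$ is a sum of independent centered terms bounded by $\tau$, and its variance is at most $c^2\sigma^2$. Apply Lemmas \ref{lem:clt} and \ref{lem:gauss} to this conditional law. Since $|f_j|\le1$, we get
\[
|p_j|\le\sqrt{2/\pi}\;c\sigma\,\varphi\big(\Var(f_j|a_j)\big)+\tau.
\]
The function $\varphi^2$ is concave and increasing on $[0,1]$, and $\frac1M\sum_j\E\Var(f_j|a_j)\le z^2$. The triangle inequality and Jensen's inequality therefore give $\|p\|_2\le(1-3\epsilon)\sigma\varphi(z^2)+\tau$. As $\|\ell\|\le\tau$ and $2\tau\le5\tau z^2$, the claim follows.

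\paragraph{Step 2: the effect of the changed values.}
Let $\bar h:=\E h(f)\ge\epsilon$. We claim that
\begin{equation}\label{eq:step2}
\|e\|_2\le\bar h+\epsilon\sigma z.
\end{equation}
Let $Y:=\|e\|^2$. Using $\E[e_j\delta_j]=\E e_j^2$, $\|\delta\|\le h(f)$ and $\sqrt Y\le(Y+\bar h^2)/(2\bar h)$, we obtain
\[
\E Y=\E\langle e,\delta\rangle\le\E\big[\sqrt Y\,h(f)\big]\le\frac{\E Y}2+\frac{\Cov(Y,h(f))}{2\bar h}+\frac{\bar h^2}2.
\]
Thus $\E Y\le\bar h^2+|\Cov(Y,h(f))|/\bar h$, and so
\begin{equation}\label{eq:cov}
\|e\|_2\le\bar h+\frac{|\Cov(Y,h(f))|}{2\epsilon^2}.
\end{equation}
The variables $e_j$ are independent and bounded by $L$. By \eqref{eq:ydot}, $e-\E e=\xi-(p-\E p)$, so \eqref{eq:p} gives $\|e-\E e\|_2\le(1+c)\sigma$. Hence
\[
\Var Y=\frac1{M^2}\sum_j\Var(e_j^2)\le\frac{4L^2}{M^2}\sum_j\Var e_j\le\frac{4L^2(1+c)^2\sigma^2}{M}.
\]
The function $h$ is $2$-Lipschitz on the cube for $\|\cdot\|$, so $\Var h(f)\le4\,\E\|f-\E f\|^2=4z^2$. Since $4(1+c)\le10$,
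\[
|\Cov(Y,h(f))|\le\frac{10L\sigma z}{\sqrt M}\le2\epsilon^3\sigma z.
\]
Together with \eqref{eq:cov}, this proves \eqref{eq:step2}.

\paragraph{Step 3: the constraint $\|d\|\le h(u)$.}
By \eqref{eq:gain}, $\bar h\le h(u)-(1-\epsilon-2b)z^2$. Put $\kappa:=1-2\epsilon$, and insert \eqref{eq:step1} and \eqref{eq:step2} into \eqref{eq:key}. Using $2b+5\tau\le\epsilon$, $z\le\varphi(z^2)$ and $h(u)\le1$, we get
\begin{align*}
\sqrt{\|d\|^2+\sigma^2}&\le h(u)-\kappa z^2+\kappa\sigma\varphi(z^2)\\
&\le(1-\kappa)h(u)+\kappa\big[h(u)(1-z^2)+\sigma\varphi(z^2)\big]\\
&\le(1-\kappa)h(u)+\kappa\sqrt{h(u)^2+\sigma^2}.
\end{align*}
The last line holds because $(1-z^2)^2+\varphi(z^2)^2=1$. It is at most $\sqrt{h(u)^2+\sigma^2}$, so $\|d\|\le h(u)$.

The same display bounds $\sigma$. If $\sigma>0$, it gives $\sigma\le1-\kappa+\kappa(\sigma+\frac1{2\sigma})$, whence $\sigma^2-\sigma\le\frac1{4\epsilon}$. Since $\sigma\le(\sigma^2+1)/2$, we conclude that
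\begin{equation}\label{eq:sigma}
\sigma^2\le1+\frac1{2\epsilon}\le\frac1\epsilon.
\end{equation}

\paragraph{Step 4: the constraints $\Lambda_j(u,d)\le L$.}
By Lemma \ref{lem:step} and $\|\delta\|_2\le1$,
\[
\|d\|^2+\sigma^2\le\|\delta\|_2^2+2c\sigma z+c^2\sigma^2z^2.
\]
We use $2c\sigma z\le\sigma^2/2+2c^2z^2$, the bound \eqref{eq:sigma} and $c^2(2+1/\epsilon)\le3/\epsilon$ to obtain
\[
\frac{\sigma^2}2\le\|\delta\|_2^2-\|d\|^2+\frac3\epsilon z^2.
\]
On the other hand, \eqref{eq:coord} gives $|d_j|\le\E|\delta_j|+\frac{\sigma^2}2+\frac\pi4z_j^2$. Therefore
\[
|d_j|+\|d\|^2\le\E\big[|\delta_j|+\|\delta\|^2\big]+\frac\pi4z_j^2+\frac3\epsilon z^2.
\]
Since $1-2b\ge0.9$, \eqref{eq:gain} gives $\frac\pi4z_j^2\le\E f_j^2-u_j^2$ and $3z^2\le4(\E\|f\|^2-\|u\|^2)$. Hence $\Lambda_j(u,d)\le\E\Lambda_j(f,\delta)\le L$. We have shown that $(u,d)\in\cC$.

\paragraph{Step 5: geometric decay.}
By \eqref{eq:tau} and \eqref{eq:sandwich}, $(u',d')\in\cC$. By convexity, the pair in \eqref{eq:split} lies in $\cC$, and so $\|\dot\cS(x)\|_\infty\le L$. Let $t:=\epsilon^2/10$, so that $\theta^{-1}=1+t(1-\gamma)$. Then
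\[
\big((\cS v)(x),\ \theta^{-1}\dot\cS(x)\big)=\gamma\,(u,d)+(1-\gamma)\big(u',\ d'+t\dot\cS(x)\big).
\]
Because $\|d'+t\dot\cS(x)\|_\infty\le\epsilon/10+\epsilon/2\le\epsilon$, this pair also lies in $\cC$.

Now take any $v\in\V$ and any direction with $\|\dot v\|_\infty\le\epsilon$. Let $\dot v^n$ be the derivative of $\cS^n$ at $v$ in this direction. By \eqref{eq:sandwich}, the chain rule and induction, $((\cS^nv)(x),\theta^{-n}\dot v^n(x))\in\cC$ for all $n$ and $x$. Thus $\|\dot v^n\|_\infty\le L\theta^n$, which proves the theorem with $C=L/\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The first lower bound follows from Theorem \ref{thm:all}. The second is trivial unless $7M^{-1/8}<1$. In that case, apply Theorem \ref{thm:large} with $\epsilon=\sqrt5\,M^{-1/8}<1/3$, and note that $3\sqrt5<7$.

For the upper bound we define the \emph{majority game}. Let $\X=\{-1,0,1\}^M$ and $\A_i=\{-1,1\}$. From the origin, the joint action $\vec a$ leads to the state $\vec a$. All other states are absorbing. With $\sgn0=0$, the rewards are
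\[
R_i(x,a_i)=r\,x_i\sgn\Big(\sum_{j\ne i}x_j\Big).
\]
At an absorbing state, the equations are solved by $Q_i=V_i=R_i/(1-\gamma)$.

Suppose that at the origin every agent's action has mean $t$, and let $q(t):=\E\sgn(\sum_{j\ne i}a_j)$. Then $\beta Q_i(0,a_i)=b\,a_i\,q(t)$. So every root of
\[
t=\tanh(b\,q(t))
\]
gives a solution of \eqref{eq:pi}--\eqref{eq:Q}. The function $q$ is an odd polynomial. With $S:=\sum_{k<M}s_k$, its derivative at zero is $\E[S\sgn S]=m_M$. If $b\,m_M>1$, then $\tanh(bq(t))-t$ is positive for small $t>0$ and negative at $t=1$. There are then at least three roots, $0$ and $\pm t^*$, and hence $b^*\le1/m_M$.

The sharp Khinchin inequality \cite{szarek} gives $m_M\ge\sqrt{(M-1)/2}$, which is at least $(\sqrt M+1)/3$ for $M\ge3$. For $M=2$, we have $m_2=1>(\sqrt2+1)/3$. Finally, the limit follows from $m_M=\sqrt{2M/\pi}+O(1)$. \qed

\subsection{Proof of Proposition \ref{prop:T}}

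Differentiate $\cT$ in a direction with $\|\dot Q\|_\infty\le1$. By \eqref{eq:V}, $\dot V_i=\E_{\pi_i}\dot Q_i+\beta\Cov_{\pi_i}(Q_i,\dot Q_i)$, so $\gamma|\dot V_i|\le\gamma+b$. By \eqref{eq:mu}, the change of $\pi_{-i}$ in \eqref{eq:Q} contributes at most $\gamma H\beta\mu_M=b\mu_M$. This proves the upper bound.

For the lower bound, consider the majority game and $0<\lambda<1$. At absorbing states, take $Q_i=\lambda R_i/(1-\gamma)$ and $\dot Q_i=1$. At the origin, take $Q_i=0$ and $\dot Q_i(0,a_i)=a_i$. Then $Q$ is in the interior of the ball, and the derivative of $(\cT Q)_i(0,1)$ is $\gamma+\lambda b\,m_M$. Let $\lambda\to1$. \qed

\subsection{Proof of Corollary \ref{cor}}

(a) By Lemma \ref{lem:stage}, the inner loop returns an array with entries in $[-1,1]$ that is within $(b\mu_M)^K$ of the solution of \eqref{eq:stage}. On such arrays, the right-hand side of \eqref{eq:S} is Lipschitz with constant $\gamma+b\le2$. Hence $v^s\in\V$ and $\|v^s-\cS v^{s-1}\|_\infty\le2(b\mu_M)^K$. Now apply \eqref{eq:stable} to each term of
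\[
v^n-v^*=(\cS^nv^0-\cS^nv^*)+\sum_{s=1}^n\big(\cS^{n-s}v^s-\cS^{n-s}\cS v^{s-1}\big).
\]

(b) A bounded solution satisfies $\|Q\|_\infty\le r+\gamma\|Q\|_\infty$, so it is bounded by $H$. Fix a history and an integer $n$. Consider the finite game whose states are the extensions of this history by at most $n$ steps, with the extensions of length $n$ made absorbing. It has the same $M$, $\gamma$ and $b$, so it is stable with the same $(C,\theta)$.

Let $v$ be the restriction of $V/H$ to this game. By induction on $k$, the functions $\cS^kv$ and $v$ agree on extensions of length at most $n-k$. By \eqref{eq:stable}, the normalized values of two bounded solutions therefore differ by at most $2C\theta^n$ at the given history. Since $n$ is arbitrary, the values coincide at every history. By Lemma \ref{lem:stage}, the values determine the Q-functions. \qed

\subsection{Proof of Theorem \ref{thm:soft}}

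Subtract $\log|\A_i|/(\beta(1-\gamma))$ from $V_i$, and $\gamma$ times this constant from $Q_i$. This preserves \eqref{eq:pi} and \eqref{eq:Q}, and it replaces the sum in \eqref{eq:soft} by an average. Now $V_i(x)$ lies between the minimum and the maximum of $Q_i(x,\cdot)$, so every solution is again bounded by $H$. The majority game has the same values at its absorbing states as before, and the same equation at the origin. This gives the upper bound.

For the lower bound, it suffices to extend Theorem \ref{thm:large} to this model. The stage equation is unchanged, and \eqref{eq:S} becomes
\[
(\cS v)_j(x)=\frac1{\beta H}\log\Big(\frac1{|\A_j|}\sum_{a_j}e^{\beta R_j(x,a_j)+by_j(a_j)}\Big)=\gamma u_j+(1-\gamma)u'_j,
\]
where
\[
u_j:=-\frac1b\log\E e^{-by_j},\qquad u'_j:=\frac1{\beta r}\log\Big(\frac1{|\A_j|}\sum_{a_j}e^{\beta R_j(x,a_j)}\Big).
\]
Both numbers lie in $[-1,1]$. The derivative of $(\cS v)_j(x)$ is $\gamma\E\dot y_j$. Thus \eqref{eq:split} holds with $\ell=0$ and $d'=0$. The proof of Lemma \ref{lem:step} uses only upper bounds on $|\ell_j|$ and $|d'_j|$, so that lemma remains valid.

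It remains to check \eqref{eq:gain}. We have $b\le1/2$, and $e^s\le1+s+s^2$ for $|s|\le1$. Together with Jensen's inequality, this gives
\[
0\le\E f_j-u_j=\frac1b\log\E e^{-b(y_j-\E y_j)}\le b\Var y_j\le bz_j^2.
\]
Hence $u_j^2\le(\E f_j)^2+2bz_j^2$, which is \eqref{eq:gain}. The proof of Theorem \ref{thm:large} now applies without change. \qed

\end{document}
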